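# Limits of VC-dimension estimates for kernel approximations of solutions to Fredholm equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fredholm integral equations; Kernel networks; VC-dimension; Lower bounds; Discrepancy

**Abstract.** Worst-case errors in uniform approximation of solutions to Fredholm equations by networks with $n$ kernel units are studied for continuous kernels on compact sets. The dictionary is assumed to have VC-dimension at most $h$, with thresholds taken inside the range of the kernel. For $h\ge2$ and $n\ge 2^h$, the normalized worst-case error is shown to lie between absolute multiples of $2^{h/2}n^{-1/2-1/h}$ and $2^{h/2}n^{-1/2-1/(2h)}\sqrt{1+(\ln n)/h}$. In particular, a sufficiently small accuracy $\varepsilon\ge 2^{-h}$ requires a number of units of order exactly $2^h/\varepsilon^2$. For $h=2$, the error is shown to have the exact order $n^{-3/4}\sqrt{\ln n}$. The lower bounds allow arbitrary real output weights and are attained by nonsymmetric kernels on finite unions of intervals.

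## 1. Introduction

The solution $\phi$ of a Fredholm integral equation of the second kind

$$\phi(x)-\lambda\int_X K(x,y)\phi(y)\,dy=f(x)\tag{1}$$

differs from $f$ by an integral of the functions $K(\cdot,y)$. It is therefore natural to approximate $\phi-f$ by a network that combines $n$ functions from this dictionary. Gnecco, Kůrková and Sanguineti [1] estimated the accuracy of such networks by means of a theorem of Girosi [2]; see also [3]. Their basic estimate [1, Theorem 1] bounds the normalized error by

$$4\sqrt{\frac{h\ln(2en/h)+\ln 4}{n}},\tag{2}$$

where $h$ is the VC-dimension of the dictionary.

The sampling argument behind (2), however, needs the VC-dimension of the transposed family $\{K(x,\cdot)\}$, as in Gurvits and Koiran [4]. The distinction is immaterial for the Gaussian and degenerate kernels of [1, Theorems 2 and 3]. For general kernels, the two dimensions can differ exponentially [5]. This raises the question of what accuracy the hypothesis of [1] does guarantee.

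For kernels with values in $\{0,1\}$, the question is close to one in discrepancy theory, where $h$ is called the dual VC-dimension. Consider a system of subsets of $N$ points in which any $m$ sets determine $O(m^h)$ nonempty cells, with $h\ge2$. Matoušek, Welzl and Wernisch [6] proved that its discrepancy is $O(N^{1/2-1/(2h)}\sqrt{\ln N})$. Matoušek [7] and Alon, Rónyai and Szabó [8] showed that this is best possible; see [9] for a recent account. Under the transposed hypothesis, the logarithm can be removed [10]. A bound $O(m^h)$ on the number of cells is weaker than a bound $h$ on the dual VC-dimension. So the theorems of [7,8] do not decide whether the logarithm is needed at a given VC-dimension, and they do not address the dependence on $h$.

In this paper, we prove one upper bound for real-valued kernels and show that it is sharp at both ends of the range of $h$. For $2^h\le n\le 8^h$, the worst-case error has order $\sqrt{2^h/n}$, so (2) does not extend to all nonsymmetric kernels. For $h=2$, with thresholds inside the range of the kernel, the order is $n^{-3/4}\sqrt{\ln n}$. The second result rests on the affine Lagrangian planes of a four-dimensional space over a finite field. To our knowledge, they give the first set systems of dual VC-dimension two that are shown to attain the bound of [6].

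Section 2 defines the worst-case error and relates it to Eq. (1). Section 3 proves the upper bound. Section 4 converts set systems into integral equations. Sections 5 and 6 prove the lower bounds, and Section 7 discusses what remains open. Appendix A states the results quoted from the literature and adapts a classical estimate for half-spaces.

## 2. Fredholm equations and VC-dimension of dictionaries

Let $X\subset\mathbb R^d$ be compact and $K:X\times X\to\mathbb R$ continuous. Following [1], we write

$$T_Kw(x):=\int_XK(x,y)w(y)\,dy,\qquad \tau_K:=\sup|K|,\qquad \rho_K:=\int_X\sup_y|K(x,y)|\,dx.$$

The dictionary is $G_K:=\{K(\cdot,y)\mid y\in X\}$, and $\mathrm{span}_nG_K$ is the set of real linear combinations of at most $n$ of its elements. The uniform distance of a function $g$ from this set is $\|g-\mathrm{span}_nG_K\|_{\sup}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

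Let $\mathrm{vc}(K)$ be the VC-dimension of the family of level sets

$$\{x\in X\mid K(x,y)\ge\alpha\},\qquad y\in X,\quad \inf K<\alpha<\sup K,$$

with $\mathrm{vc}(K):=0$ for constant $K$. This is the definition in [11]. For indicator functions it gives the usual VC-dimension. In [1], all real $\alpha$ are admitted, which amounts to adding $\emptyset$ and $X$ to the family. We denote the resulting dimension by $\mathrm{vc}^+(K)$, so that $\mathrm{vc}(K)\le \mathrm{vc}^+(K)$.

The *worst-case error* is

$$e(n,h):=\sup\frac{\|T_Kw-\mathrm{span}_nG_K\|_{\sup}}{\tau_K\|w\|_{\mathcal L^1}}.$$

The supremum is over all $d$, compact $X\subset \mathbb R^d$, nonzero continuous $K$ with $\mathrm{vc}(K)\le h$, and nonzero $w\in\mathcal L^1(X)$. We define $e^+(n,h)$ in the same way with $\mathrm{vc}^+$. Then $e^+(n,h)\le e(n,h)$.

When $1/\lambda$ is not an eigenvalue of $T_K:\mathcal C(X)\to\mathcal C(X)$, the resolvent kernel, with the sign used in [1], is given by $R^\lambda_K(\cdot,y)=-(I-\lambda T_K)^{-1}K(\cdot,y)$. The quantity $e(n,h)$ controls approximation from the dictionaries of both $K$ and $R_K^\lambda$.

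**Proposition 1.** *Let $K$ and $f$ be continuous, $\mathrm{vc}(K)\le h$, and $\lambda\ne0$ such that $1/\lambda$ is not an eigenvalue of $T_K$. Then the solution of* (1) *satisfies*

$$\|\phi-f-\mathrm{span}_nG_{R_K^\lambda}\|_{\sup}\le\|(I-\lambda T_K)^{-1}\|\,\tau_K|\lambda|\,\|f\|_{\mathcal L^1}\,e(n,h).$$

*If $|\lambda|\rho_K<1$, then also*

$$\|\phi-f-\mathrm{span}_nG_K\|_{\sup}\le\frac{\tau_K|\lambda|\,\|f\|_{\mathcal L^1}}{1-|\lambda|\rho_K}\,e(n,h).$$

**Proof.** The operator $(I-\lambda T_K)^{-1}$ on $\mathcal C(X)$ maps $T_K(\lambda f)$ to $\phi-f$ and $\mathrm{span}_nG_K$ onto $\mathrm{span}_nG_{R^\lambda_K}$. This gives the first bound. For the second, argue as in [1]: one has $\phi-f=T_K(\lambda\phi)$ and $\|\phi\|_{\mathcal L^1}\le\|f\|_{\mathcal L^1}+|\lambda|\rho_K\|\phi\|_{\mathcal L^1}$. □

## 3. Accuracy estimates for dictionaries of finite VC-dimension

For positive integers $n$ and $h$, let

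$$B_h(n):=2^{h/2}\,n^{-\frac12-\frac1{2h}}\sqrt{1+\frac{\ln n}{h}}.$$

Since $(1+t)e^{-t}$ decreases for $t\ge0$, the sequence $\sqrt n\,B_h(n)$ is decreasing and $B_h(n)\le\sqrt{2^h/n}$.

We reduce the number of units by repeated partial coloring, as has been done for perceptron-type networks in [12]. The argument of [6] matches pairs of close dictionary elements. A real-valued dictionary need not contain close enough pairs, so the next lemma replaces the matching by a subspace.

**Lemma 1.** *Let $N\ge100$ and let $k_1,\dots,k_N:X\to[0,1]$ be functions whose level sets $\{k_j\ge\alpha\}$, $0<\alpha<1$, form a family of VC-dimension at most $h$. For every $\omega\in[-1,1]^N$ there exists $u\in[-1,1]^N$, with at least $N/2$ coordinates equal to $\pm1$, such that*

$$\sum_ju_j\omega_j=\sum_ju_j|\omega_j|=0,\qquad \sup_{x\in X}\Big|\sum_ju_j\omega_jk_j(x)\Big|\le CNB_h(N).$$

**Proof.** The conditions on $u$ are closed, so by compactness of $[-1,1]^N$ we may assume that $X$ is finite. Put

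$$v_x:=(\omega_jk_j(x))_{j\le N},\qquad r:=\lfloor N/100\rfloor,\qquad \varepsilon:=30r^{-1/h},\qquad\delta:=\min\{1,2\varepsilon\}.$$

Then $N^{-1/h}\le\delta\le CN^{-1/h}$.

*Step 1: a subspace on which all $v_x$ are short.* Let $\mu$ be a probability measure on $X$. By (A1), the indicator of every level set lies within $\mathcal L^2(\mu)$-distance $\sqrt\varepsilon$ of the span of at most $r$ fixed indicators. Since $k_j=\int_0^1 1_{\{k_j\ge\alpha\}}\,d\alpha$, the same holds for $\omega_jk_j$. Hence some matrix of rank at most $r$, with rows $v'_x$, satisfies $\sum_x\mu(x)\|v_x-v_x'\|^2\le N\varepsilon$.

Let $M$ be the orthogonal projection onto the orthogonal complement of these rows. It belongs to the compact convex set of symmetric matrices with $0\preceq M\preceq I$ and $\operatorname{tr}M\ge N-r$, and

$$\sum_x\mu(x)\langle Mv_x,v_x\rangle\le N\varepsilon .$$

The left-hand side is bilinear in $(\mu,M)$. By the minimax theorem, a single $M$ in this set satisfies $\langle Mv_x,v_x\rangle\le N\varepsilon$ for all $x$. At most $2r$ of its eigenvalues are below $1/2$. Let $E$ be the span of the remaining eigenvectors and $P$ the orthogonal projection onto $E$. As also $\|v_x\|^2\le N$, we get

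$$\dim E^\perp\le2r,\qquad \|Pv_x\|\le\sqrt{N\delta}\quad\text{for all }x.$$

*Step 2: chaining.* Give $\{1,\dots,N\}\times(0,1)$ the uniform probability measure, and let $U_x:=\{(j,\alpha)\mid k_j(x)\ge\alpha\}$. Then

$$\|v_x-v_{x'}\|^2\le\sum_j|k_j(x)-k_j(x')|=N\Pr(U_x\triangle U_{x'}).$$

By (A2), the sets $U_x$ have VC-dimension at most $D:=2^{h+1}$. So by (A1), for every $i\ge0$ there is a map $\pi_i:X\to X$ with at most $m_i:=(30\cdot4^i/\delta)^D$ values such that $\|v_x-v_{\pi_ix}\|\le2^{-i}\sqrt{N\delta}$. Write

$$Pv_x=Pv_{\pi_0x}+\sum_{i\ge1}P(v_{\pi_ix}-v_{\pi_{i-1}x}).$$

The sum is finite because $X$ is finite. For each $i\ge0$, the term of index $i$ takes at most $m_i^2$ values, all of norm at most $3\cdot2^{-i}\sqrt{N\delta}$.

Apply (A3) to these vectors with the thresholds $t_i:=4\sqrt{\ln(2^{i+1}m_i^2)}$. Include also $\omega$, $(|\omega_j|)_j$ and a basis of $E^\perp$, with threshold $0$. The hypothesis of (A3) holds because $1+2+2r\le N/16$. The resulting $u$ lies in $E$ and satisfies the two linear equations. Moreover,

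$$|\langle u,v_x\rangle|=|\langle u,Pv_x\rangle|\le3\sqrt{N\delta}\sum_{i\ge0}2^{-i}t_i\le C\sqrt{N\delta D\ln(30/\delta)}\le CNB_h(N).\qquad\square$$

**Theorem 1.** *For all positive integers $n$ and $h$,*

$$e^+(n,h)\le e(n,h)\le C\,2^{h/2}\,n^{-\frac12-\frac1{2h}}\sqrt{1+\frac{\ln n}h}.$$

**Proof.** For $n<200$ the zero network suffices, since $B_h(n)\ge1/n$. Constant kernels are trivial. So let $n\ge200$, let $K$ be nonconstant, and let $\|w\|_{\mathcal L^1}=1$. By uniform continuity, $T_Kw$ is a uniform limit of sums

$$g=\sum_{j=1}^La_jK(\cdot,y_j),\qquad\sum_j|a_j|\le1.$$

It suffices to approximate such a sum. Suppose that $L>n$, and order the coefficients by increasing modulus. The first $N:=\lceil L/2\rceil$ of them have modulus at most $2/L$. Apply Lemma 1 with

$$\omega_j:=\frac{La_j}2,\qquad k_j:=\frac{K(\cdot,y_j)-\inf K}{\sup K-\inf K}.$$

After replacing $u$ by $-u$ if necessary, at least $N/4$ coordinates of $u$ equal $-1$. Replace $a_j$ by $(1+u_j)a_j$ for $j\le N$. This preserves $\sum|a_j|$ and leaves at most $7L/8$ terms. As $\sum u_j\omega_j=0$, it changes $g$ by at most

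$$2\tau_K\cdot\frac2L\cdot CNB_h(N)\le C\tau_KB_h(L).$$

Repeat until at most $n$ terms remain. Since $\sqrt L\,B_h(L)$ decreases, the total change is at most $C\tau_KB_h(n)\sum_{i\ge0}(7/8)^{i/2}$. □

For fixed $h$, Theorem 1 improves the exponent of $n$ in (2), but its constant is exponential in $h$. The next sections show that this cannot be avoided.

## 4. Integral equations generated by set systems

Let $Z$ be a set with $N$ elements and $\mathcal A$ a finite indexed family of its subsets. For $\sigma\in\mathbb R^Z$, put

$$\sigma(A):=\sum_{z\in A}\sigma_z,\qquad\|\sigma\|_{\mathcal A}:=\max_{A\in\mathcal A}|\sigma(A)|.$$

A vector is *$n$-sparse* if it has at most $n$ nonzero coordinates. Sets $A_1,\dots,A_k$ *realize the pattern* $S\subseteq\{1,\dots,k\}$ if $\{i\mid z\in A_i\}=S$ for some $z\in Z$. A pattern is *mixed* if it is neither empty nor all of $\{1,\dots,k\}$.

**Proposition 2.** *Let $h\ge1$, $\chi\in\{-1,1\}^Z$ and $\Delta>0$, and suppose that $\|\chi-\nu\|_{\mathcal A}\ge\Delta$ for every $n$-sparse $\nu$. Then there exist a finite union of closed intervals $X$, a continuous kernel $K:X\times X\to\{0,1\}$ with $T_K^2=0$, and a continuous $f$ with $\|f\|_{\mathcal L^1}=1$, such that*

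$$\|T_Kf-\mathrm{span}_nG_K\|_{\sup}\ge\Delta/N.$$

*Moreover:*

(i) *if no $h+1$ members of $\mathcal A$ realize all nonempty patterns, then $\mathrm{vc}(K)\le h$;*

(ii) *if no $h+1$ members of $\mathcal A$ realize all mixed patterns, then $\mathrm{vc}^+(K)\le h$.*

**Proof.** Let $X$ be the union of disjoint closed intervals $I_A$, $A\in\mathcal A$, and $I_z$, $z\in Z$. Put $K:=1$ on $I_A\times I_z$ when $z\in A$, and $K:=0$ elsewhere. Put $f:=\chi_z/(N|I_z|)$ on $I_z$, and $f:=0$ elsewhere. Functions in the range of $T_K$ vanish on every $I_z$, so $T_K^2=0$.

On $I_A$, the function $T_Kf$ equals $\chi(A)/N$. Every element of $\mathrm{span}_nG_K$ equals $\nu(A)/N$ there, for some $n$-sparse $\nu$ independent of $A$. This gives the bound.

The nonempty level sets with $0<\alpha<1$ have the form $\bigcup_{A\ni z}I_A$. So, under either definition, $h+1$ shattered points must lie in distinct intervals $I_A$. The corresponding sets realize all nonempty patterns in case (i), and all mixed patterns in case (ii). □

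For these kernels and every $\lambda\neq0$, the solution of (1) is $\phi=f+\lambda T_Kf$ and $R^\lambda_K=-K$. The intervals $I_A$ can be taken so short that $|\lambda|\rho_K\le1/2$. Thus the lower bounds below apply to solutions of uniquely solvable equations, with either of the two dictionaries in Proposition 1.

**Example.** Let $h\ge2$ and let $\mathcal A$ consist of all subsets of a set with $N=2^h$ elements. Take $\chi\equiv1$ and $n=N/2$. Testing on the complement of the support of $\nu$ gives $\Delta=N/2$. There are too few points to realize $2^{h+1}-2$ patterns, so $e^+(2^{h-1},h)\ge1/2$. For $h=16$, the expression (2) is below $0.28$. Hence, for general kernels, $h$ in [1, Theorem 1] has to be read as the VC-dimension of the transposed family.

## 5. Lower bounds for dictionaries of large VC-dimension

The example concerns only constant accuracy. For smaller errors one needs far more than $2^h$ dictionary elements without an increase of the VC-dimension. Sparse random sets achieve this, because they rarely realize large patterns. The first half of the proof is an $\varepsilon$-net argument in the sense of [13].

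**Theorem 2.** *Let $h\ge2$.*

(i) *There is $c(h)>0$ such that $e^+(n,h)\ge c(h)\,n^{-\frac12-\frac1{2h}}$ for all $n\ge1$.*

(ii) *There is an absolute $c>0$ such that $e^+(n,h)\ge c\,2^{h/2}\,n^{-\frac12-\frac1h}$ for all $n\ge2^h$.*

**Proof.** Part (i) is an adaptation of Alexander's bound for half-spaces [14] and is proved in Appendix A.2. It implies (ii) for $h\le8$. So let $h\ge9$ and put

$$N:=2n,\quad k:=h+1,\quad F:=2^h-1,\quad s:=\lfloor e^{-4}nN^{-2/h}\rfloor,\quad p:=\frac sn,\quad t:=\big\lfloor\sqrt{Fs/2}\big\rfloor.$$

As $N\ge1024$, we have $nN^{-2/h}\ge\frac12\,1024^{7/9}>e^4$, so $s,t\ge1$. Also $s,t\le n/2$. Let $\mathcal A$ consist of $m:=\lfloor N^4e^F\rfloor$ independent random subsets of $Z$, each containing every point independently with probability $p$.

*The error is large.* Let $\xi$ be binomial with parameters $n$ and $p$. For an integer $0\le j\le n$,

$$\Pr(\xi=j)\ge\frac{e^{-n\,\mathrm{KL}(j/n\,\|\,p)}}{n+1}\ge\frac1{n+1}\exp\Big(-\frac{(j-s)^2}{s(1-p)}\Big),$$

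where KL is the binary relative entropy. The first inequality holds because $j$ is a mode of the binomial law with parameters $n$ and $j/n$. The second follows from $\ln a\le a-1$. So each of the values $s$ and $s+t$ has probability at least $\eta:=e^{-F}/(n+1)$.

Let $\sigma=\mathbf 1-\nu$, where $\nu$ is supported in a set $Q$ of $n$ points. For a random set $A$,

$$\sigma(A)=|A\setminus Q|+\sigma(A\cap Q).$$

The two terms are independent, and the first is distributed as $\xi$. Hence the collection

$$\mathcal B_\sigma:=\{A\subseteq Z\mid|\sigma(A)|\ge t/2\}$$

has probability at least $\eta$.

Each $\mathcal B_\sigma$ is the union of two subsets of $\{0,1\}^N$ cut off by half-spaces. Half-spaces in $\mathbb R^N$ have VC-dimension $N+1$, so by Sauer's lemma there are at most $2^{2(N+1)^2}$ different collections $\mathcal B_\sigma$. Since $m\eta\ge N^3/2$, the probability that $\mathcal A$ misses one of them is at most $2^{2(N+1)^2}e^{-N^3/2}<1/2$. Outside this event, $\|\mathbf 1-\nu\|_{\mathcal A}\ge t/2$ for every $n$-sparse $\nu$.

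*The VC-dimension is small.* Among the subsets of $\{1,\dots,k\}$, fix $F$ mixed patterns with at least $k/2$ elements each. Given $k$ of the random sets, a given point realizes a given one of these patterns with probability at most $p^{k/2}$. Different patterns need different points, and different points are independent. Also $Np^{k/2}\le e^{-2k}N^{-1/h}$. Therefore the probability that some $k$ members of $\mathcal A$ realize all mixed patterns is at most

$$m^k\big(Np^{k/2}\big)^F\le N^{4k-F/h}e^{-kF}<\frac12 .$$

Here we used $2^h-1\ge4h(h+1)$ for $h\ge9$.

So some $\mathcal A$ has both properties. By Proposition 2(ii),

$$e^+(n,h)\ge\frac t{4n}\ge c\,\frac{\sqrt{2^hs}}n\ge c\,2^{h/2}n^{-\frac12-\frac1h}.\qquad\square$$

For $2^h\le n\le8^h$ one has $n^{-1/h}\ge1/8$. In this range, Theorems 1 and 2 show that both $e(n,h)$ and $e^+(n,h)$ have order $\sqrt{2^h/n}$. In terms of model complexity, this reads as follows.

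**Corollary 1.** *There is an absolute $\varepsilon_0>0$ such that, whenever $2^{-h}\le\varepsilon\le\varepsilon_0$, the least $n$ with $e(n,h)\le\varepsilon$ lies between $c\,2^h/\varepsilon^2$ and $C\,2^h/\varepsilon^2$. The same holds for $e^+$.*

**Proof.** The upper bound follows from $B_h(n)\le\sqrt{2^h/n}$. Let $c_0\le1$ be a constant valid in Theorem 2(ii), and put $\varepsilon_0:=c_0/16$. Then $n:=\lfloor2^h\varepsilon_0^2/\varepsilon^2\rfloor$ lies in $[2^h,8^h]$. So $e^+(n,h)\ge(c_0/8)\sqrt{2^h/n}\ge2\varepsilon$. □

## 6. Exact order for dictionaries of VC-dimension two

Let $q$ be a prime, $Z:=\mathbb F_q^4$ and $N:=q^4$. Consider the nondegenerate alternating form

$$\Omega(u,v):=u_1v_2-u_2v_1+u_3v_4-u_4v_3.$$

A subspace on which $\Omega$ vanishes has dimension at most two. Those of dimension two are called *Lagrangian*. Throughout this section, $\mathcal A$ is the family of all cosets of Lagrangian subspaces.

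A nonzero vector $u$ lies in $q+1$ Lagrangian subspaces, one for each line of $u^\perp/\langle u\rangle$. So there are $(q+1)(q^2+1)$ such subspaces, and

$$m:=|\mathcal A|=q^2(q+1)(q^2+1)\ge q^5.$$

A given point lies in a fraction $q^{-2}$ of the members of $\mathcal A$. Two given distinct points lie in a fraction $\beta q^{-2}$, where $\beta:=1/(q^2+1)$. Distinct members share at most $q$ points.

The first lemma expresses the classical fact that the symplectic generalized quadrangle contains no triangles [15].

**Lemma 2.** *No three members of $\mathcal A$ realize all nonempty patterns.*

**Proof.** Suppose that $A_1,A_2,A_3$ do. After a translation they all contain $0$, so they are Lagrangian subspaces. For each $i$, choose $u_i$ outside $A_i$ and inside the other two. For $\{i,j,l\}=\{1,2,3\}$, the subspace $A_l$ contains $u_i$ and $u_j$ but not $u_l$. Hence $\Omega(u_i,u_j)=0$ and $u_l\notin\operatorname{span}\{u_i,u_j\}$. So $\Omega$ vanishes on a three-dimensional subspace, which is impossible. □

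The examples of [7,8] obtain the logarithm by replacing the sets of a design with random subsets. That would destroy Lemma 2. Instead, we show that the vectors with small sums on all members of $\mathcal A$ form a set of small Gaussian width. For random systems, related estimates go back to Gluskin [16]. The proof uses a Gaussian analogue of the odd part of a Riesz product, together with a second-moment computation of the kind used for spin glasses at high temperature [17].

**Lemma 3.** *For a standard Gaussian vector $g\in\mathbb R^Z$,*

$$\mathbb E\sup_{\|\sigma\|_{\mathcal A}\le1}\langle g,\sigma\rangle\le\frac{5q^3}{\sqrt{\ln q}}.$$

**Proof.** Put $b_A:=(1_A-\beta\mathbf 1)/q$. Since $2\beta q^2-\beta^2q^4=1-\beta^2$,

$$\varrho_{AA'}:=\langle b_A,b_{A'}\rangle=\frac{|A\cap A'|-1+\beta^2}{q^2}.$$

Thus $\varrho_{AA}\le1$, and $|\varrho_{AA'}|\le1/q$ for $A\ne A'$. For every $\sigma$ and $z$, the incidence counts above give

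$$\frac1m\sum_A\sigma(A)b_A(z)=\frac{\sigma_z+\beta(\sigma(Z)-\sigma_z)-\beta\sigma(Z)}{q^3}=\frac{\sigma_z}{q(q^2+1)}.$$

In particular, $\|\cdot\|_{\mathcal A}$ is a norm. With $\xi_A:=\langle g,b_A\rangle$, we obtain

$$\langle g,\sigma\rangle=q(q^2+1)\cdot\frac1m\sum_A\sigma(A)\xi_A.\tag{3}$$

Let $\theta:=\frac12\sqrt{\ln q}$, and split $\xi_A=\zeta_A+r_A$ with

$$\zeta_A:=\theta^{-1}e^{-\theta^2\varrho_{AA}/2}\sinh(\theta\xi_A).$$

Since $|\sinh|\le\cosh$ and $\mathbb E\cosh(\theta\xi_A)=e^{\theta^2\varrho_{AA}/2}$,

$$\mathbb E|\zeta_A|\le1/\theta.\tag{4}$$

Gaussian integration by parts gives $\mathbb E\,\zeta_A\xi_{A'}=\varrho_{AA'}$. The identity $2\sinh a\sinh b=\cosh(a+b)-\cosh(a-b)$ gives $\mathbb E\,\zeta_A\zeta_{A'}=\theta^{-2}\sinh(\theta^2\varrho_{AA'})$. So the covariance matrix $\Gamma$ of $r=(r_A)$ has the entries

$$\Gamma_{AA'}=\theta^{-2}\sinh(\theta^2\varrho_{AA'})-\varrho_{AA'}.$$

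The linear term of the power series cancels, so $|\Gamma_{AA'}|\le e^{\theta^2}|\varrho_{AA'}|^3=q^{1/4}|\varrho_{AA'}|^3$. The Hilbert–Schmidt norm therefore satisfies

$$\|\Gamma\|_{\rm HS}^2\le q^{1/2}\,(m+m^2q^{-6})\le2m^2q^{-9/2}.$$

The vectors $(\sigma(A))_{A\in\mathcal A}$ form a subspace of $\mathbb R^m$ of dimension $q^4$. Let $\Pi$ be the orthogonal projection onto it. Then

$$\mathbb E\|\Pi r\|^2=\operatorname{tr}(\Pi\Gamma)\le q^2\|\Gamma\|_{\rm HS}\le\sqrt2\,mq^{-1/4}.\tag{5}$$

If $\|\sigma\|_{\mathcal A}\le1$, then

$$\frac1m\sum_A\sigma(A)\xi_A\le\frac1m\sum_A|\zeta_A|+\frac{\|\Pi r\|}{\sqrt m}.$$

The right-hand side does not depend on $\sigma$. By (4) and (5), its expectation is at most

$$\frac2{\sqrt{\ln q}}+2^{1/4}q^{-1/8}\le\frac4{\sqrt{\ln q}},$$

because $q^{-1/8}\sqrt{\ln q}\le2e^{-1/2}$. The statement follows from (3) and $q(q^2+1)\le\frac54q^3$. □

**Theorem 3.** *For all $n\ge2$,*

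$$c\,n^{-3/4}\sqrt{\ln n}\le e(n,2)\le C\,n^{-3/4}\sqrt{\ln n}.$$

**Proof.** The upper bound is Theorem 1. For the lower bound, let

$$\Delta:=\max_{\chi\in\{-1,1\}^Z}\ \min\{\|\chi-\nu\|_{\mathcal A}\mid\nu\text{ is }\lfloor N/4\rfloor\text{-sparse}\},$$

and let $\psi(t):=\max\{-1,\min\{1,t\}\}$. For every $\chi$ there is $\sigma$ with $\|\sigma\|_{\mathcal A}\le\Delta$ that agrees with $\chi$ on at least $3N/4$ points. This $\sigma$ satisfies $\sum_z\chi_z\psi(\sigma_z)\ge N/2$.

Average over uniformly distributed $\chi$, and apply (A4) and Lemma 3:

$$\frac{q^4}2\le\mathbb E\sup_{\|\sigma\|_{\mathcal A}\le\Delta}\Big|\sum_z\chi_z\psi(\sigma_z)\Big|\le2\sqrt{\frac\pi2}\;\Delta\,\frac{5q^3}{\sqrt{\ln q}}.$$

Hence

$$\Delta\ge\frac{q\sqrt{\ln q}}{26}.\tag{6}$$

Choose a prime $q$ between $(4n)^{1/4}$ and $2(4n)^{1/4}$, so that $n\le N/4$. By Lemma 2 and Proposition 2(i),

$$e(n,2)\ge\Delta/q^4\ge c\,n^{-3/4}\sqrt{\ln n}.\qquad\square$$

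The equation constructed in this proof depends on $n$. A single equation can come arbitrarily close to the same rate along a subsequence.

**Corollary 2.** *For every positive sequence $\varepsilon_n\to0$ there exist a compact $X\subset[0,1]$, a continuous $K$ with $\mathrm{vc}(K)\le2$, and a continuous $f$, such that* (1) *with $\lambda=1$ has a unique solution and, for infinitely many $n$,*

$$\|\phi-f-\mathrm{span}_nG_K\|_{\sup}\ge\varepsilon_n\,n^{-3/4}\sqrt{\ln n}.$$

**Proof.** With $c$ from the proof of Theorem 3, choose increasing $n_i\ge2$ such that $\varepsilon_{n_i}\le c\,16^{-i}$. Build the example $(X_i,K_i,f_i)$ for $n_i$ inside $[4^{-i},2\cdot4^{-i}]$, using intervals $I_z$ of equal lengths with sum $4^{-i}/2$. Then $|f_i|\le2\cdot4^i$. Extend $K_i$ and $f_i$ by zero, and put

$$X:=\{0\}\cup\bigcup_{i\ge1}X_i,\qquad K:=\sum_i2^{-i}K_i,\qquad f:=\sum_i8^{-i}f_i.$$

Both series converge uniformly, and $T_K^2=0$. Every nonempty level set with $\alpha>0$ is a level set of one $K_i$, so $\mathrm{vc}(K)\le2$. On $X_i$, one has $\phi-f=16^{-i}T_{K_i}f_i$, and units with $y\notin X_i$ vanish. This gives the bound for $n=n_i$. □

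The construction also strengthens the case $h=2$ of [7]. The *discrepancy* of $\mathcal A$ on $P\subseteq Z$ is the minimum of $\max_A|\chi(A\cap P)|$ over all $\chi\in\{-1,1\}^P$.

**Corollary 3.** *For every prime $q$ there is a set system on at most $N=q^4$ points with dual VC-dimension at most two and discrepancy at least $cN^{1/4}\sqrt{\ln N}$.*

**Proof.** Let $H$ be the largest discrepancy of $\mathcal A$ on a subset of $Z$. For $P\subseteq Z$, the smaller class $P'$ of an optimal coloring satisfies $\|1_P-2\cdot1_{P'}\|_{\mathcal A}\le H$. Repeating this gives $P''$ with $|P''|\le|P|/4$ and $\|1_P-4\cdot1_{P''}\|_{\mathcal A}\le3H$. Applying this to the two sign classes of any $\chi$ yields $\Delta\le6H$. Now use (6) and Lemma 2. □

## 7. Discussion

A bound $h\geq 2$ on the VC-dimension of the dictionary guarantees the exponent $\frac12+\frac1{2h}$ in place of the exponent $\frac12$ in (2), and no larger one. It gives this at a cost exponential in $h$: in the range of Corollary 1, an order of $2^h/\varepsilon^2$ units is necessary and sufficient. These conclusions hold under both definitions of the VC-dimension. For a nonsymmetric kernel, a guarantee polynomial in $h$ thus needs further information, such as a bound for the transposed family.

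The necessity of the factor $\sqrt{\ln n}$ is proved here only for $e(n,2)$. If the constant classifiers are counted, as in [1], the kernels of Section 6 have dimension three. For $e^+(n,h)$ with $h\ge2$, and for $e(n,h)$ with $h\ge3$, our bounds at fixed $h$ still differ by the factor $\sqrt{\ln n}$. We know no finite geometry that could replace the Lagrangian planes in these cases.

## Appendix A

### A.1. Results used in the proofs

**(A1)** (Haussler [18].) Consider a family of events of VC-dimension at most $D$, where $D\ge1$. For $0<\varepsilon\le1$, any subfamily that is $\varepsilon$-separated in the distance $\Pr(S\triangle S')$ has at most $e(D+1)(2e/\varepsilon)^D$ members. Consequently, for $0<\varepsilon\le30$, the family is covered by at most $(30/\varepsilon)^D$ balls of radius $\varepsilon$ centered at its members.

**(A2)** (Assouad [5].) If a family $\mathcal S$ of subsets of $X$ has VC-dimension at most $h$, then the family of sets $\{S\in\mathcal S\mid x\in S\}$, $x\in X$, has VC-dimension less than $2^{h+1}$.

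**(A3)** (Lovett and Meka [19].) Let $v_1,\dots,v_l\in\mathbb R^N$ and $t_1,\dots,t_l\ge0$ satisfy $\sum_ie^{-t_i^2/16}\le N/16$. Then some $u\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\langle u,v_i\rangle|\le t_i\|v_i\|$ for all $i$. In [19] these coordinates are arbitrarily close to $\pm1$; the present form follows by compactness.

**(A4)** (Ledoux and Talagrand [20, Chapter 4].) Let $T\subset\mathbb R^N$ be bounded, and let $\psi$ be $1$-Lipschitz with $\psi(0)=0$. For a uniform sign vector $\chi$ and a standard Gaussian vector $g$,

$$\mathbb E\sup_{\sigma\in T}\Big|\sum_z\chi_z\psi(\sigma_z)\Big|\le2\,\mathbb E\sup_{\sigma\in T}|\langle\chi,\sigma\rangle|\le2\sqrt{\frac\pi2}\;\mathbb E\sup_{\sigma\in T}|\langle g,\sigma\rangle|.$$

### A.2. Proof of Theorem 2(i)

The argument is Alexander's [14]. Here $c_1,c_2,\dots$ are positive constants depending only on $h$. Let $q:=\lceil(2n+2)^{1/h}\rceil$, $Z:=\{1,\dots,q\}^h$ and $N:=q^h$. Let $\mathcal A$ consist of the subsets of $Z$ lying below a nonvertical hyperplane that avoids $Z$.

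Suppose that $h+1$ such sets realized all mixed patterns. Points of $\mathbb R^h$ far above and far below the hyperplanes supply the two remaining patterns. So $h+1$ hyperplanes would cut $\mathbb R^h$ into $2^{h+1}$ cells, which is impossible. Thus Proposition 2(ii) applies.

Let $\nu$ be $n$-sparse and $\Delta:=\|\mathbf 1-\nu\|_{\mathcal A}$. Change one coordinate of $\mathbf 1-\nu$ to obtain $\sigma$ with $\sigma(Z)=0$. Since $Z\in\mathcal A$, we have $\|\sigma\|_{\mathcal A}\le2\Delta$. Also $\sum_z\sigma_z^2\ge N-n-1\ge N/2$.

Let $\kappa$ be the motion-invariant measure on hyperplanes, normalized so that those separating $z$ from $z'$ have measure $\|z-z'\|$. For a nonvertical hyperplane $H$, let $A_H$ be the part of $Z$ below it. Then $\sigma(A_H)^2=-\sigma(A_H)\sigma(Z\setminus A_H)$. Using also $\|z\|=c_1\int_{\mathbb R^h}(1-\cos\langle\xi,z\rangle)\|\xi\|^{-h-1}d\xi$, we get

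$$\int\sigma(A_H)^2\,d\kappa(H)=-\frac12\sum_{z,z'}\sigma_z\sigma_{z'}\|z-z'\|=\frac{c_1}2\int_{\mathbb R^h}\Big|\sum_z\sigma_ze^{i\langle\xi,z\rangle}\Big|^2\frac{d\xi}{\|\xi\|^{h+1}}.$$

By Parseval's identity on $[-\pi,\pi]^h$, the right-hand side is at least $c_2N$. Only hyperplanes meeting $[1,q]^h$ contribute to the left-hand side, so it is at most $c_3q\Delta^2$. Hence

$$\Delta/N\ge c_4\,q^{-(h+1)/2}\ge c_5\,n^{-\frac12-\frac1{2h}}.\qquad\square$$

## References

[1] G. Gnecco, V. Kůrková, M. Sanguineti, Accuracy of approximations of solutions to Fredholm equations by kernel methods, Appl. Math. Comput. 218 (2012) 7481–7497.

[2] F. Girosi, Approximation error bounds that use VC-bounds, in: Proc. International Conference on Artificial Neural Networks, Paris, 1995, pp. 295–302.

[3] V. Kůrková, Accuracy of surrogate solutions of integral equations by feedforward networks, in: Issues and Challenges of Intelligent Systems and Computational Intelligence, Springer, 2014.

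[4] L. Gurvits, P. Koiran, Approximation and learning of convex superpositions, J. Comput. Syst. Sci. 55 (1997) 161–170.

[5] P. Assouad, Densité et dimension, Ann. Inst. Fourier 33 (1983) 233–282.

[6] J. Matoušek, E. Welzl, L. Wernisch, Discrepancy and approximations for bounded VC-dimension, Combinatorica 13 (1993) 455–466.

[7] J. Matoušek, On discrepancy bounds via dual shatter function, Mathematika 44 (1997) 42–49.

[8] N. Alon, L. Rónyai, T. Szabó, Norm-graphs: variations and applications, J. Combin. Theory Ser. B 76 (1999) 280–290.

[9] M. Csikós, N.H. Mustafa, Algorithms for discrepancy, matchings and approximations: fast, simple, and practical, arXiv:2209.01147.

[10] J. Matoušek, Tight upper bounds for the discrepancy of half-spaces, Discrete Comput. Geom. 13 (1995) 593–601.

[11] V.N. Vapnik, The Nature of Statistical Learning Theory, Springer, 1995.

[12] J.W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

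[13] D. Haussler, E. Welzl, ε-nets and simplex range queries, Discrete Comput. Geom. 2 (1987) 127–151.

[14] R. Alexander, Geometric methods in the study of irregularities of distribution, Combinatorica 10 (1990) 115–136.

[15] S.E. Payne, J.A. Thas, Finite Generalized Quadrangles, Pitman, 1984.

[16] E.D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR Sb. 64 (1989) 85–96.

[17] M. Talagrand, Spin Glasses: A Challenge for Mathematicians, Springer, 2003.

[18] D. Haussler, Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995) 217–232.

[19] S. Lovett, R. Meka, Constructive discrepancy minimization by walking on the edges, SIAM J. Comput. 44 (2015) 1573–1582.

[20] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.
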